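\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}
\title{Sharp Asymptotic Bounds on Randomized Non-clairvoyant Parallel Machine Scheduling with Prediction to Minimize Makespan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs are scheduled without preemption on $m$ identical machines. Each processing time is unknown until completion, but is predicted within a known factor $\alpha$. Write the optimal randomized competitive ratio for the makespan, against an oblivious adversary, as $2-\Gamma$. We determine $\Gamma$ up to a factor $1+o(1)$ when $m,\alpha\to\infty$ and $\ln m/\ln\alpha\to x$, for all $x$ outside an explicit countable set. It is $\sqrt{2/m}$ for $x<4$ and $\sqrt{(1-4/x)\ln m/m}$ for $4<x<8$. For finite $x>8$ it follows the staircase $\lceil 4/(x-8)\rceil\alpha^{-4}$, away from the jumps.
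\end{abstract}

\section{Introduction}

An online algorithm often has a forecast of the data that it cannot yet see, and the theory of algorithms with prediction measures what such a forecast is worth \cite{MV22}. Random choices offer a second protection against missing information. This paper determines what the two achieve together in a basic scheduling problem, when the system is large and the forecast is coarse.

Jobs $J_1,\ldots,J_n$ are available at time zero and must be processed on $m$ identical machines so as to minimize the makespan. The scheduler receives a prediction $q_j$ for each job at the outset, and learns the actual processing time $p_j$ when $J_j$ finishes. The \emph{error of prediction} is at most $\alpha$ if
$$q_j/\alpha\le p_j\le\alpha q_j\qquad(1\le j\le n).$$
The competitive ratio of a randomized algorithm is the supremum, over such instances, of its expected makespan divided by the optimal makespan. The instance is fixed before the random choices are made. We write $2-\Gamma(m,\alpha)$ for the infimum of this ratio over non-preemptive algorithms that know $\alpha$.

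Bampis et al.\ \cite{BKLP23} introduced the problem and the algorithm LPPT, which is list scheduling in non-increasing order of predictions. Chen and Tan \cite{CT25} proved that the ratio of a deterministic non-preemptive algorithm is at least
$$\begin{cases}(1+\alpha^2)/2,&\alpha\le\sqrt2,\\ 2-1/\alpha^2,&\sqrt2<\alpha<\sqrt m,\\ 2-1/m,&\alpha\ge\sqrt m.\end{cases}$$
Their general upper bound for LPPT equals Graham's bound $2-1/m$ \cite{Graham66} once $\alpha^2\ge3-2/m$. Zhao and Zomaya \cite{ZZ26} give a lower bound $2-O(\alpha^{-2})$ under a refined notion of smoothness. Without predictions, Shmoys, Wein and Williamson \cite{SWW95} proved the lower bound $2-O(1/\sqrt m)$ for randomized algorithms.

Our results concern the limit
\begin{equation}\label{limit}
m,\alpha\to\infty,\qquad \frac{\ln m}{\ln\alpha}\to x\in[0,\infty],\qquad x\notin\{4,8\}\cup\{8+4/i: i=1,2,\ldots\}.
\end{equation}
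We prove that $\Gamma(m,\alpha)=(1+o(1))\Phi$ in this limit, where
$$\Phi=\begin{cases}\sqrt{2/m},&x<4,\\[2pt] \sqrt{(1-4/x)\ln m/m},&4<x<8,\\[2pt] \ell/\alpha^4,&x>8.\end{cases}$$
Here $\ell=\lceil4/(x-8)\rceil$ for finite $x$, and $\ell=1$ for $x=\infty$. Thus the coefficient of $\alpha^{-4}$ is $1$ for $x>12$, is $2$ for $10<x<12$, and jumps infinitely often as $x$ decreases to $8$.

For $x>4$ we have $\Phi=o(\alpha^{-2})$, so the lower bound exceeds that of \cite{CT25} even though it allows randomization. For $x<4$, list scheduling in random order beats every deterministic algorithm and attains $\Phi$ without reading the predictions. In particular, the optimal randomized non-preemptive ratio without predictions is $2-(\sqrt2+o(1))/\sqrt m$. Only the algorithm for $x>8$ uses the value of $\alpha$. The exponents excluded in \eqref{limit} are left open. Section 2 proves these results, and Section 3 gives a short comparison with the preemptive case.

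Several earlier ideas are used. Hiding a few long jobs among many short ones is the construction of \cite{SWW95}; we add a second, slightly smaller kind of short job. Osborn and Torng \cite{OT08} showed that the ratio of list scheduling in random order tends to $2$; see also \cite{AJ20}. We analyze this algorithm through the Dual Next Fit rule for bin covering \cite{AJKL84}. Csirik et al.\ \cite{CFGR91} connected that rule with renewal theory, and Fischer and R\"oglin \cite{FR15} studied it on perfectly packable distributions. What we need is a lower bound on the renewal overshoot at a level slightly below the bin size. The rounded weights in its proof resemble the dual feasible functions of \cite{FS01}. A related scheduling model, in which only the order of the processing times is predicted, is studied in \cite{XCT26}.

\section{Non-preemptive Scheduling}

Put $r=\alpha^2$, call $p_j$ the \emph{size} of $J_j$, and scale the optimal makespan to $1$. A list schedule starts every job by time $1$, so its makespan is at most $2$. Its makespan is at most $1+s$ if every job of size above $s$ starts by time $s$. Asymptotic statements refer to arbitrary sequences of instances, and ``whp'' means with probability $1-o(1)$.

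Let RLS be list scheduling in a uniformly random order. The order can be generated by giving the jobs independent uniform \emph{keys} in $[0,1]$. For a set of jobs of total size $P$, let $T$ be the total size of those with keys in a given interval of length $y$. Since $e^{-p}\le1-p/2$ on $[0,1]$,
\begin{equation}\label{keys}
\E T=yP,\qquad \operatorname{Var}T\le yP,\qquad \Pr(T\le t)\le e^{t-yP/2}.
\end{equation}

Fix a level $s\in(0,1)$. A \emph{block} is a sequence of jobs whose total size first exceeds $s$ at its last job. Its \emph{overshoot} $R\in(0,1]$ is its total size minus $s$. Cut a list from the left into blocks $\beta_1,\beta_2,\ldots$, ignoring an incomplete remainder. This gives the largest possible number of disjoint intervals of size above $s$. Inserting or enlarging jobs never delays the end of the $i$th block, and inserting one job adds at most one block. Let $\mathcal B$ be the event that $\beta_m$ exists. Let $\mathcal L$ be the set of jobs after $\beta_m$, with $\mathcal L=\emptyset$ outside $\mathcal B$.

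\begin{lemma}\label{blocks}
For a uniformly random list, $\mathcal L$ has the same distribution as the set of jobs that RLS starts after time $s$. Given that $\beta_i$ exists, the blocks $\beta_1,\ldots,\beta_i$ are exchangeable.
\end{lemma}

\begin{proof}
A tuple of disjoint blocks with $t$ jobs in all begins the list with probability $(n-t)!/n!$. This gives exchangeability. If RLS starts some job after $s$, the jobs started by time $s$ form one block on each machine. Given an $m$-tuple of disjoint blocks with $t<n$ jobs, exactly one initial segment of the list produces it: merge the blocks by starting time, breaking ties by machine index. This tuple therefore also has probability $(n-t)!/n!$ under RLS.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{lower}
In the limit \eqref{limit}, every randomized non-preemptive algorithm has competitive ratio at least $2-(1+o(1))\Phi$, even if it knows $\alpha$.
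\end{theorem}

\begin{proof}
Let $k=\lfloor r\rfloor-1$. For integers $u,v$ with $u+v\le m$, take $(k+1)u$ \emph{small} jobs of size $1/(k+1)$, $v$ \emph{long} jobs of size $1$, and $k(m-u-v)$ jobs of size $1/k$. They fill the machines exactly to time $1$, and
$$n=km+u-(k-1)v.$$
Predict $\alpha/(k+1)$ for every job, and assign the sizes to the job names at random. By Yao's principle it suffices to consider a deterministic algorithm.

Unstarted jobs are indistinguishable, so the sizes in order of starting time form a uniformly random arrangement. List scheduling in that order starts each job no later than the algorithm does. This follows by induction, since at most $m-1$ earlier jobs are unfinished when the algorithm starts a job. Hence $\Gamma\le\E(1-t^*)$, where $t^*$ is the time at which RLS starts the last long job.

Let $b$ be the number of jobs after that job in the list, so $\E b=(n-v)/(v+1)$. Write $t_j$ for the starting time of $J_j$. Counting unfinished work at time $t^*$ gives
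\begin{equation}\label{work}
m(1-t^*)\le\frac{b+m}{k}+\sum_{J_j\text{ long}}(t_j+1-t^*).
\end{equation}

\step{Case $x<4$.} Take $u=0$ and $v=\lceil\sqrt{2m}\rceil$. The work preceding a given job has mean at most $m/2$, so $\E t_j\le1/2$. Thus $(m-v)\E(1-t^*)\le m/v+m/k+v/2$. As $k/\sqrt m\to\infty$, the claim follows.

\step{Case $4<x<8$.} Fix $\delta>0$ and take
$$v=\left\lceil\sqrt{m\ln(m/k^2)}\right\rceil,\qquad u=\lceil(1+2\delta)kv\rceil,\qquad s=1-(1+3\delta)v/m.$$
Then $u+v=o(m)$ and $n\sim km$. The number of small jobs among $k$ consecutive positions has mean $(1+2\delta+o(1))k(k+1)v/m=m^{\Omega(1)}$. Chernoff bounds apply to sampling without replacement \cite{Hoeffding63}. So with probability $1-O(1/m)$, every $k$ consecutive jobs have total size above $s$, and every block has at most $k$ jobs.

Let $g_1,\ldots,g_v$ be the differences between successive positions of long jobs, starting from position $0$. A long job always ends a block, so the last one ends a block of index at least $\sum_i\lceil g_i/k\rceil$. To estimate this sum, mark each positive integer independently with probability $v/n$. The differences are then independent geometric variables, and $\E(\lceil g_i/k\rceil-g_i/k)\ge(k-1)/(2k)$. Our distribution is obtained by conditioning on exactly $v$ marks in $[1,n]$, an event of probability at least $1/(n+1)$. By Hoeffding's inequality, with probability $1-O(1/m)$,
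$$\sum_i\lceil g_i/k\rceil\ge\frac{n-b}{k}+\left(\tfrac12-\delta\right)v\ge m+\left(\tfrac12+\delta\right)v-\frac bk.$$
Also $\Pr(b\ge(\frac12+\delta)kv)\le e^{-v^2/(2m)}\le k/\sqrt m$. Lemma \ref{blocks} gives $\Pr(t^*\le s)=O(k/\sqrt m)$. On this event, \eqref{work} gives $1-t^*\le b/(km)+2/k$. Therefore
$$\E(1-t^*)\le(1+3\delta)v/m+O(1/\sqrt m),$$
and we let $\delta\to0$.

\step{Case $x>8$.} Take $v=\lceil\sqrt m\ln m\rceil$, $u=3kv$ and $s=1-(\ell+\frac12)/(k(k+1))$. Then $n\ge km+2kv$. Let $Y$ count the windows of positions $ik+1,\ldots,ik+2k$, $i\ge0$, that contain more than $\ell$ small jobs. A block has at most $k+1$ jobs, and a block with $k+1$ jobs has more than $\ell$ small ones among its first $k$. Distinct such blocks begin in the first halves of distinct windows. Hence at most $km+Y$ jobs lie outside $\mathcal L$.

Since $\ell(x-8)>4$, we have $k(k^2v/m)^\ell\to0$, and so
$$\E Y\le2m(12k^2v/m)^{\ell+1}=o(kv).$$
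Moving one of the $O(k^2v)$ small jobs changes $Y$ by at most $2$. Exposing their positions one by one, Azuma's inequality gives $\Pr(Y>kv)\le e^{-\Omega(v)}$. If $Y\le kv$, the last $kv$ jobs belong to $\mathcal L$. They include a long job except with probability $e^{-kv^2/n}$. Both error probabilities are $o(k^{-2})$. Finally, all starting times are multiples of $1/(k(k+1))$, so $t^*>s$ implies $1-t^*\le\ell/(k(k+1))$.
\end{proof}

\subsection{The algorithms}

Two algorithms attain the lower bound. For $\lambda>0$, the \emph{$\lambda$-list} consists of the jobs with $q_j\ge\lambda$ in uniformly random order, followed by the other jobs in any order. Let $q_{\max}=\max_jq_j$.

\medskip\noindent{\bf Algorithm MLS} (Mixed List Scheduling)

With probability $1/\ln m$, run LPPT. Otherwise run RLS.

\medskip\noindent{\bf Algorithm SLPPT} (Shuffled LPPT)

1. With probability $1/\ln r$, run LPPT.

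2. With probability $1/\ln r$, schedule the $\lambda$-list for $\lambda=2^{-i}q_{\max}$, where $i$ is uniform in $\{0,\ldots,\lceil\log_2(2r)\rceil\}$.

3. With the remaining probability, schedule the $\lambda$-list for $\lambda=\frac{r-1}{r^2m}\sum_jq_j$.

\begin{theorem}\label{upper}
In the limit \eqref{limit}, the competitive ratio is at most $2-(1-o(1))\Phi$ for MLS when $x<8$, and for SLPPT when $x>8$.
\end{theorem}

The proof rests on two lemmas about RLS. Both assume that the optimal makespan is at most $1$.

\begin{lemma}\label{general}
Let $m\to\infty$.

(i) The expected makespan of RLS is at most $2-(\sqrt2-o(1))/\sqrt m$.

(ii) Suppose that $\theta\to0$, that $m\theta^2=m^{\Omega(1)}$, and that the jobs smaller than $\theta$ have total size $o(m)$. Then the expected makespan is at most $2-(1-o(1))\sqrt{\ln(m\theta^2)/m}$.
\end{lemma}

\begin{lemma}\label{minsize}
Fix an integer $\ell\ge1$ and $0<\kappa<\ell$. Let all sizes be at least $\theta$, where $\theta\to0$, and put $K=\max\{n/m,\theta^{-1/4}\}$ and $\eps=\kappa\theta/K$. If $\ell\ge2$, assume also that
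$$n/m\to\infty\quad\text{and}\quad m=o\left((n/m)^3\,\theta^{-(\ell+1)/(\ell-1)}\right).$$
Then the makespan of RLS is at most $2-\eps$ whp.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{upper}]
For $x<4$, apply Lemma \ref{general}(i). Let $x>4$. Both algorithms are invariant under scaling the predictions, so assume $q_j\le p_j\le rq_j$. Put $\lambda_0=(r-1)/r^2$. A job with $q_j<\lambda_0$ finishes by time $2-1/r$ in any list schedule. As $\Phi=o(1/r)$, we may assume $q_{\max}\ge\lambda_0$. Let $P_0$ be the total size of the jobs with $q_j<\lambda_0$. LPPT starts all other jobs by time $1-P_0/m$, so its makespan is at most $2-\min\{1/r,P_0/m\}$.

Let $4<x<8$. If $P_0\ge m/r$, the LPPT branch saves $1/(r\ln m)\gg\Phi$ in expectation. Otherwise apply Lemma \ref{general}(ii) with $\theta=\lambda_0$.

Let $x>8$. If $P_0\ge mr^{-3/2}$, branch 1 saves $r^{-3/2}/\ln r\gg\Phi$. Otherwise let $mN(\lambda)$ be the number of jobs with $q_j\ge\lambda$, and put $N_0=N(\lambda_0)$. For $\lambda\le\lambda_0$,
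$$N_0\le N(\lambda)\le N_0+r^{-3/2}/\lambda.$$
We apply Lemma \ref{minsize} to the shuffled jobs, with $\theta=\lambda$.

Suppose $N_0\le r/\ln^3r$. With probability $\Omega(1/\ln^2r)$, branch 2 is run with $\lambda\in(\lambda_0/2,\lambda_0]$. Then $K=O(r/\ln^3r)$. The lemma with $\ell=1$ and $\kappa=1/2$ gives an expected saving $\Omega(r^{-2}\ln r)\gg\Phi$.

Suppose $N_0>r/\ln^3r$. In branch 3 we have $N_0\lambda_0^2\le\lambda\le\lambda_0$, because $mN_0\lambda_0\le\sum_jq_j\le m$. Hence $K\sim N_0$ and $\theta/K\ge(1-o(1))r^{-2}$. If $\ell\ge2$, the extra hypothesis holds because $m=r^{x/2+o(1)}$ and $x/2<4+2/(\ell-1)$. The expected saving is thus at least $(\kappa-o(1))r^{-2}$ for every $\kappa<\ell$.
\end{proof}

\subsection{Independent draws}

Both lemmas use the following notation. Draw jobs independently and uniformly, with sizes $X_1,X_2,\ldots$, mean size $\mu$ and partial sums $S_t$. For real $d$, let
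$$\tau(d)=\min\{t\ge0:S_t>d\},\qquad R_d=S_{\tau(d)}-d,\qquad \rho(d)=\E R_d=\mu\E\tau(d)-d.$$
The last equality is Wald's identity. We have $\rho(d)=-d$ for $d<0$, and $\rho(d)=\E\rho(d-X_1)$ for $d\ge0$. Restarting at time $\tau(d)$ shows that $\rho(d+y)=\E\rho(y-R_d)$ for $y\ge0$. It also shows that $\E\tau(\cdot)$, and hence $\rho$, is subadditive on $[0,\infty)$.

Put $s=1-\eps$ and $\tau=\tau(s)$. Write $\|y\|$ for the distance from $y$ to the nearest integer. Suppose that $\rho(s)=O(\eps)$ and that a positive integer $k$ satisfies
\begin{equation}\label{lattice}
\|kd\|=O\big(k(\rho(d)+\eps)\big)\qquad\text{for all }d\le s.
\end{equation}
This condition is trivial for $d<0$. Since $\rho(s-S_{\min\{t,\tau\}})$ is a nonnegative martingale, the maximal inequality then gives
\begin{equation}\label{maximal}
\Pr\Big(\max_{t\le\tau}\|kS_t\|\ge y\Big)=O(k\eps/y).
\end{equation}
Given $k$ and a small $\eta>0$, define the \emph{weight} and the \emph{deviation} of $J_j$ by
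\begin{equation}\label{weights}
w_j=\lfloor kp_j+\eta\rfloor,\qquad z_j=kp_j-w_j\in[-\eta,1-\eta).
\end{equation}
A job of negative deviation has weight at least $1$. The total weight of a set $B$ is $w(B)$.

\subsection{Proof of Lemma \ref{general}}

Fix a small $\sigma>0$, which tends to zero at the end. We may assume that the total size is at least $(1-\sigma)m$, since otherwise the makespan is at most $2-\sigma$.

\step{Case 1: the jobs of size at least $\sigma$ have total size at least $\sigma m$.}
Let $\eps=m^{-2/5}$ and $s=1-\eps$. We show that there are at most $m$ blocks whp. Then $\mathcal L$ contains no job of size above $s$, and both claims follow from Lemma \ref{blocks}. Constants may depend on $\sigma$.

Suppose first that $\rho(s)\ge2\eps$, and let $i=\lceil\sqrt m\rceil$. By Chebyshev's inequality, the first $i$ blocks of the independent draws have total overshoot at least $1.8i\eps$ whp. The first $t=\lceil3i/\mu\rceil$ draws have total size at least $2.5i$ whp. The repeated draws among them have expected total size at most $t^2\mu/n=O(1)$. Deleting repeated draws gives a uniformly random list and makes no block end earlier. So the first $i$ blocks of that list have total overshoot at least $1.7i\eps$ whp. On $\mathcal B$, however, the first $m$ overshoots sum to at most $m\eps$. Exchangeability gives $1.7(\Pr(\mathcal B)-o(1))\le\Pr(\mathcal B)$, so $\Pr(\mathcal B)=o(1)$.

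Now suppose that $\rho(s)<2\eps$. For $0\le y\le\sigma/2$, Wald's identity gives $\rho(y)\ge\E\tau(y)\,\E(X_1-y)^+\ge\sigma y/2$. Consequently $\rho(d+y)\ge\frac\sigma2(y-\rho(d))$, and so $y=O(\rho(d)+\rho(d+y))$. Let $Q=\lceil2/\sigma\rceil$. For $d\in[0,s]$, Dirichlet's theorem gives integers $1\le i\le Q$ and $0\le i'\le Q$ with $|id-i's|\le\sigma/2$. Comparing the levels $id+s$ and $(i'+1)s$ and using subadditivity, we obtain $|id-i's|=O(\rho(d)+\eps)$. Thus \eqref{lattice} holds with $k=Q!$.

Let $M=\max_{t\le\tau}\|kS_t\|$. Then $\sum_{t\le\tau}\|kX_t\|=O(M)$. This is clear if $M\ge1/4$. Otherwise, at most $8k$ draws have $kX_t\ge1/4$. Each of them contributes at most $2M$, and so does each run of the other draws, along which $kS_t$ stays near one integer. By \eqref{maximal}, $\E M=O(\eps\ln m)$. Use \eqref{weights} with $\eta=1/(12k)$. Since $|z_j|\le\|kp_j\|/\eta$ and $\E\tau\ge n/(2m)$, Wald's identity gives
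$$\sum_j|z_j|=O(m^{3/5}\ln m).$$

Call a job \emph{exceptional} if $|z_j|\ge\eta/8$, and let $H$ be the number of jobs with $z_j\ge1/3$. The set $B$ of jobs on one machine of an optimal schedule satisfies $w(B)\le k+\eta w(B)$, so $w(B)\le k$. If it contains $i\ge1$ jobs with $z_j\ge1/3$, then $w(B)\le k-i/3+k\eta\le k-i/4$. The total weight is therefore at most $km-H/4$.

Put $\omega=(\ln m)^2/m$. The following hold whp.
\begin{itemize}
\item The keys of each block span at most $\omega$, by \eqref{keys}.
\item No interval of length $\omega$ contains three exceptional jobs. The expected number of such triples is $m^{-1/5+o(1)}$.
\item In every interval of length $\omega$, the other jobs have $\sum|z_j|<\eta/2$. For each interval in a cover by $O(m)$ intervals of length $2\omega$, the Chernoff bound gives failure probability $m^{-8/5+o(1)}$.
\item At most $H/4$ jobs with $z_j\ge1/3$ lie within $\omega$ of another exceptional job. Their expected number is $o(H)$.
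\end{itemize}
A block has weight greater than $k-k\eps-\sum z_j$. So every block has weight at least $k-1$, and weight at least $k$ unless it contains a job counted in the last item. There are therefore at most $m$ blocks.

\step{Case 2: the jobs smaller than $\sigma$ have total size at least $(1-2\sigma)m$.}
By \eqref{keys}, whp those with keys below $y$ have total size at least $(y-3\sigma)m$, for all $y$ simultaneously. Then a job with key $y$ starts no earlier than $y-4\sigma$.

For a level $s'=1-o(1)$ chosen below, call a job \emph{long} if its size exceeds $s'$. Let $D$ be the number of long jobs. At any time up to $1$, a long job with key $y$ has at least $y-5\sigma$ unfinished work. By the law of large numbers, whp the unfinished work of long jobs at all such times is at least
\begin{equation}\label{longwork}
U=\left(\tfrac12-6\sigma\right)D-m^{1/4}.
\end{equation}

For (i), take $s'=1-m^{-2/5}$. We may assume $D\ge1$. Let $y^*$ and $t^*$ be the key and starting time of the last long job. The makespan is at most $1+\max\{s',t^*\}$. Moreover, whp $m(1-t^*)$ is at least $U$ plus the total size of the jobs smaller than $\sigma$ with keys above $y^*$. Pass to a subsequence with $D/\sqrt m\to v\in[0,\infty]$. If $v<\infty$, that total is at least $(1-3\sigma)m(1-y^*)$ whp. If $v=0$ or $v=\infty$, it follows that $\sqrt m(1-t^*)\to\infty$ in probability. Otherwise $\sqrt m(1-y^*)$ converges to an exponential variable of mean $1/v$. By Fatou's lemma, the expected saving multiplied by $\sqrt m$ has lower limit at least
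$$(1-3\sigma)/v+\left(\tfrac12-6\sigma\right)v\ge\sqrt2-O(\sigma).$$

For (ii), take $s'=1-\sigma\theta$ and $\eps^2=(1-31\sigma)\ln(m\theta^2)/m$. If all jobs start by time $1-\eps$ with probability at least $1-\sigma$, we are done. Assume otherwise. Call a job \emph{medium} if its size lies in $[\theta,\sigma)$. These jobs have total size at least $(1-3\sigma)m$. A medium job started after $s'$ has at least a fraction $1-\sigma$ of its work left at time $1-\eps$. If all machines are busy until that time, at most $m\eps$ work is left in all. Hence, with probability at least $\sigma-o(1)$, the medium jobs started after $s'$ have total size at most
$$\Lambda=(m\eps-U)/(1-\sigma).$$
In particular $\Lambda\ge0$, so $D=O(m\eps)$.

Now use blocks of level $s'$, and put
$$\xi=\frac{\Lambda}{(1-3\sigma)m}+\sigma\eps,\qquad \xi'=\xi+\sigma\eps.$$
The medium jobs with keys above $1-\xi$ have total size greater than $\Lambda$ whp. By Lemma \ref{blocks}, with probability at least $\sigma-o(1)$ the jobs with keys at most $1-\xi$ form fewer than $m$ blocks. The jobs with keys in $(1-\xi',1-\xi]$ form $\Omega(m\eps)$ blocks whp, whereas only $O(\ln m)$ long jobs are expected to have keys above $1-\xi'$.

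Redraw the keys of those long jobs uniformly in $[0,1-\xi']$. Each adds at most one block there. So, with probability at least $\sigma/2$, the keys at most $1-\xi'$ now form fewer than $m$ blocks and include all long jobs. The new keys have the original distribution conditioned on all long keys being at most $1-\xi'$. By Lemma \ref{blocks}, RLS starts all long jobs by time $s'$ with probability at least $\frac\sigma2(1-\xi')^D$. For small $\sigma$,
$$D\xi'\le D\left((1+8\sigma)\eps-\frac{(1-12\sigma)D}{2m}\right)\le(1+30\sigma)\frac{m\eps^2}2\le\frac{1-\sigma}2\ln(m\theta^2).$$
This event saves $\sigma\theta$. The expected saving is thus at least $m^{-1/2}(m\theta^2)^{\sigma/2-o(1)}$, which exceeds $\eps$. \qed

\subsection{A lower bound on the overshoot}

The next lemma is the source of the staircase in the upper bound.

\begin{lemma}\label{overshoot}
Fix an integer $\ell\ge1$ and $0<\kappa<\ell$. Let $n$ jobs of size at least $\theta$ be partitioned into $m$ groups, each of total size exactly $1$. Let $N=n/m\le K$ and $\eps=\kappa\theta/K$, where $\theta\to0$ and $K\to\infty$.

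(i) If $\ell=1$, then eventually $\rho(1-\eps)\ge\eps$.

(ii) If $\ell\ge2$ and $N\to\infty$, then $\rho(1-\eps)\ge\eps-O(\theta^{\ell/(\ell-1)}/N)$.
\end{lemma}

\begin{proof}
Put $s=1-\eps$ and assume $\rho(s)<\eps$ along the sequence. By taking copies of the instance, assume $m\to\infty$. Note that $\theta\le\mu=1/N$, $\eps=o(\theta)$ and $\E\tau<N$. We first show that the partial sums stay near a lattice. We then compare the weight of a block with the weight of a group.

\step{Step 1: there is an integer $k\sim N$ satisfying \eqref{lattice}.}
If $R_d\le y$, then $\tau(d+y)\ge\tau(d)+1$. Markov's inequality therefore gives, for $0<y<\mu$,
\begin{equation}\label{gap}
\mu-y\le\rho(d+y)+\rho(d)\frac{\mu-y}{y}.
\end{equation}
It follows that any two levels satisfy
\begin{equation}\label{separate}
\min\{|d-d'|,\ \mu-|d-d'|\}\le\rho(d)+\rho(d').
\end{equation}
Apply \eqref{gap} with $y=X_1$ and $d=s-X_1$, and take expectations:
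\begin{equation}\label{concentrate}
\E(X_1-\mu)^+=\E(\mu-X_1)^+\le\rho(s)\mu/\theta\le\kappa\mu/K.
\end{equation}
Thus $\Pr(X_1>5\mu/4)\le4\kappa/K$. For each $d\ge0$ there is consequently a job size $y\le5\mu/4$ with $\rho(d-y)\le\rho(d)/(1-4\kappa/K)$.

Start at $s$ and subtract such sizes until the level is negative. During the first $3K$ steps, $\rho$ remains $O(\eps)$. Each step is at least $\theta$, so by \eqref{separate} it is at least $\mu-O(\eps)$. The process therefore ends after $k\le3K$ steps. It gives levels $d_0<0\le d_1<\cdots<d_k=s$ with $\rho(d_i)=O(\eps)$, $|d_0|=O(\eps)$, and consecutive differences in $[\mu-O(\eps),5\mu/4]$.

For $i+j\le k$, subadditivity and \eqref{separate} show that $|d_i+d_j-d_{i+j}|$ is either $O(\eps)$ or at least $\mu-O(\eps)$, with uniform constants. The first alternative holds if $i=0$ or $j=0$. Increasing $j$ by one changes the quantity by at most $\mu/4+O(\eps)$, so the first alternative always holds. Put $f_i=d_i-i/k$, and let $F=\max_i|f_i|$ be attained at $i$. Since $f_i+f_{k-i}=O(\eps)$, the index $j=\min\{i,k-i\}$ satisfies $F\ge|f_{2j}|\ge2F-O(\eps)$. Hence $F=O(\eps)$.

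Every $d\in[0,s]$ is within $5\mu/8$ of some $d_i$. By \eqref{separate} that distance is $O(\rho(d)+\eps)$, which proves \eqref{lattice}. The step lengths give $4/5-o(1)\le k\mu\le1+o(1)$. By \eqref{lattice} and \eqref{concentrate}, $\|k\mu\|\le\E\|kX_1\|+k\E|X_1-\mu|=o(1)$. Thus $k\sim N$. In particular,
$$k\theta\le1+o(1),\qquad a:=k\eps\le(\kappa+o(1))\theta.$$

\step{Step 2: deviations within a block are small.}
Fix $\gamma_0\in(\kappa/\ell,1)$, and use \eqref{weights} with a sufficiently small constant $\eta$. Positive constants written $c,C,C_1$ do not depend on $\eta$; other asymptotic terms may. For a set $A$ of jobs put $\nu(A)=|A|/m$. A draw lies in $A$ with probability $(1+o(1))\nu(A)/k$.

Let $W_t$ and $Z_t$ be the total weight and deviation of the first $t$ draws, and let $Z^*=\max_{t\le\tau}|Z_t|$. Then
\begin{equation}\label{cover}
W_\tau+Z_\tau=k-a+kR_s>k-a.
\end{equation}
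Put $g=\Pr(W_\tau>k)$ and $L=\E(k-W_\tau)^+$. Let $\delta_+$ and $\delta_-$ be the averages of $(w(B)-k)^+$ and $(k-w(B))^+$ over the groups $B$. The average group weight $\bar w=k+\delta_+-\delta_-$ is positive, since $kX_1\to1$ in probability. Wald's identity gives $\E W_\tau=(s+\rho(s))\bar w$, so
\begin{equation}\label{balance}
0<(\eps-\rho(s))\bar w=\delta_+-\delta_--\E(W_\tau-k)\le\delta_++L-\delta_--g.
\end{equation}

Let $0<y\le\eta/2$. At the first time that $|Z_t|\ge y$, the range in \eqref{weights} gives $\|kS_t\|\ge y$. Hence \eqref{maximal} gives
\begin{equation}\label{deviation}
\Pr(Z^*\ge y)\le Ca/y\qquad(0<y\le\eta/2).
\end{equation}
In particular, $h:=\Pr(Z^*\ge\eta/4)=O(\theta)$.

After any stopping time, the draws that remain up to $\tau$ are an initial part of an independent copy of $(X_1,\ldots,X_\tau)$. Restart whenever $Z_t$ has moved by at least $\eta/4$ since the previous restart. The number $I$ of these moves satisfies $\Pr(I\ge i)\le h^i$ and $Z^*<(1-3\eta/4)I+\eta/4$. Thus
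\begin{equation}\label{tail}
\E[Z^*+2;\,Z^*\ge\eta/4]=O(h),\qquad \E[Z^*+2;\,Z^*\ge1-\eta/2]=O(h^2).
\end{equation}
With \eqref{cover}, this gives $L=O(\theta^2)$ and $g\le h+\Pr(kR_s\ge1/2)=O(\theta)$.

Choose $C_1\ge1$ with $a\le C_1\theta$ and $\Pr(Z^*\ge C_1\theta)\le e^{-5\kappa}/2$. If $Z_t\le-3C_1\theta$ at some time $t\le\tau$, restarting and \eqref{cover} give $W_\tau>k$ with conditional probability at least $1/2$. Therefore
\begin{equation}\label{nodrop}
\min_{t\le\tau}Z_t>-3C_1\theta\quad\text{whp}.
\end{equation}
A job of weight zero has deviation at least $k\theta$, while $Z^*<\min\{k\theta,\eta\}/2$ whp by \eqref{deviation}. Together with \eqref{cover}, this shows that the following implication holds whp:
\begin{equation}\label{unit}
\text{if the first $k$ weights are at most $1$, then $\tau\ge k$ and they all equal $1$.}
\end{equation}
Let $\mathcal E$ be the set of sequences of $k$ jobs of weight $1$ with $|Z_t|<C_1\theta$ for all $t\le k$. The first $k$ sizes are at most $5\mu/4$ with probability at least $e^{-5\kappa}$. By \eqref{unit}, $\Pr(\mathcal E)\ge c$.

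\step{Step 3: inserting jobs produces blocks of weight above $k$.}
Let $\mathcal F$ be any set of sequences of $k$ jobs of weight $1$ with $Z_t\le b$ for all $t\le k$, where $0\le b=O(\theta)$. Let $A$ be a set of jobs that do not occur in these sequences. Write $g(A)$ for the probability that $W_\tau>k$ and one of the first $k$ draws lies in $A$. We claim the following.
\begin{itemize}
\item[(a)] If $z\le-(a+b)$ on $A$, then $g(A)\ge\frac12\Pr(\mathcal F)\nu(A)$.
\item[(b)] If $i$ is fixed, $k\to\infty$, and $z\le-(a+b)/i$ and $w\le\sqrt k$ on $A$, then $g(A)=\Omega(\Pr(\mathcal F)\nu(A)^i)$.
\item[(c)] If $1\le i\le k$ is an integer and $w>i$ on $A$, then $g(A)\ge\frac{i}{2k}\Pr(\mathcal F)\nu(A)$.
\end{itemize}
For (a), insert one job of $A$ into a member of $\mathcal F$, at one of the first $k$ positions. For (b), insert $i$ jobs so that they occupy positions at most $k/2$. Suppose that $W_\tau\le k$, so that $\tau\le k$. If all inserted jobs occur by time $\tau$, then $Z_\tau\le-a$. Otherwise $W_\tau\le k-1$ and $Z_\tau\le b$. Both contradict \eqref{cover}. For (c), insert one job at a position $t\in\{k-i+1,\ldots,k\}$. Then $\tau\ge t$ and $W_t>k$. In each case, different choices of positions give disjoint events, and the claims follow.

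Taking $\mathcal F=\mathcal E$ gives
\begin{equation}\label{rates}
\nu(z\le-2C_1\theta)\le Cg,\qquad \nu(w>1)\le Ckg,\qquad \nu(w>\sqrt k)\le C\sqrt k\,g=o(1).
\end{equation}

\step{Step 4: unusual jobs and groups are rare.}
For each fixed $\gamma>0$,
\begin{equation}\label{rare}
\nu(z\le-\gamma\theta)=o(1).
\end{equation}
Along a subsequence with $k$ bounded, $a=o(\theta)$, and this follows by applying \eqref{deviation} to the first draw. Suppose that it fails along a subsequence with $k\to\infty$. By \eqref{rates}, we can choose $A\subseteq\{z\le-\gamma\theta,\ w\le\sqrt k\}$ with $\nu(A)$ tending to a small positive constant. The members of $\mathcal E$ that avoid $A$ still have probability $\Omega(1)$. Then (b), with $i=\lceil2C_1/\gamma\rceil$, contradicts $g=O(\theta)$.

For a group $B$, put $V_\gamma(B)=\sum_{j\in B}(-z_j-\gamma\theta)^+$. Its deviations sum to $k-w(B)$, and at most $w(B)$ of them are negative. Hence
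\begin{equation}\label{group}
\sum_{j\in B}z_j^++(1-\gamma\theta)(w(B)-k)\le\gamma k\theta+V_\gamma(B).
\end{equation}
Since $w(B)$ is an integer and $(k+1)\gamma_0\theta\le\gamma_0+o(1)$, this implies
\begin{equation}\label{excess}
(w(B)-k)^+\le CV_{\gamma_0}(B).
\end{equation}
By \eqref{rates}, the average of $V_\gamma$ satisfies $\bar V_\gamma\le2C_1\theta\,\nu(z\le-\gamma\theta)+C\eta g$. Call a job \emph{short} if $z\le-\gamma_0\theta$. For small enough $\eta$, we obtain
\begin{equation}\label{plus}
\delta_+\le C\theta\,\nu(\text{short})+g/4.
\end{equation}
Combining \eqref{balance}, \eqref{rare} and \eqref{plus}, and then using \eqref{rates}, gives
\begin{equation}\label{small}
g,\ \delta_+,\ \delta_-,\ \bar V_\gamma=o(\theta)\quad\text{for each fixed }\gamma>0,\qquad \nu(w>1)=o(1).
\end{equation}

\step{Step 5: proof of (ii).}
From now on let $b=(\ell\gamma_0-\kappa)\theta/2$. Let $\mathcal F$ consist of all sequences of $k$ non-short jobs of weight $1$ with $Z_t\le b$ for all $t\le k$. We first show, for every $\ell\ge1$, that $\Pr(\mathcal F)\ge c$.

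Replace each deviation by $\hat z=\max\{z,-\gamma_0\theta\}$, with partial sums $\hat Z_t$. By \eqref{small}, $N\E\hat z=\delta_--\delta_++\bar V_{\gamma_0}=o(\theta)$. Let $T$ be the first time that $\hat Z_t$ leaves $(-3C_1\theta,b]$, or $k$ if that is earlier. Then $\E\hat Z_T=o(\theta)$ and $\hat Z_T\ge-4C_1\theta$. Markov's inequality gives
$$\Pr(\hat Z_T\le b)\ge\frac{b}{4C_1\theta+b}-o(1).$$
By \eqref{nodrop}, \eqref{unit}, \eqref{rare} and \eqref{small}, whp the first $k$ draws are non-short, have weight $1$, and keep $Z_t>-3C_1\theta$. In that case $\hat Z_T\le b$ implies membership in $\mathcal F$. This proves $\Pr(\mathcal F)\ge c$.

Now let $\ell\ge2$ and $N\to\infty$, and put $y=\nu(\text{short},\ w\le\sqrt k)$. By (b) with $i=\ell$, we have $g=\Omega(y^\ell)$. By \eqref{rates} and \eqref{plus}, $\delta_+\le C\theta y+g/2$. So \eqref{balance} gives
$$(\eps-\rho(s))\bar w\le O(\theta^2)+C\theta y-\Omega(y^\ell)\le O(\theta^{\ell/(\ell-1)}).$$
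Since $\bar w\sim N$, this proves (ii).

\step{Step 6: proof of (i).}
Let $\ell=1$. We first improve $h=O(\theta)$ to $h=o(\theta)$. By \eqref{group} with $\gamma=\eta/64$, a group contains $O((k-w(B))^++V_\gamma(B))$ jobs with $|z|\ge\eta/16$. By \eqref{small} and $\E\tau<N$, such a job is drawn by time $\tau$ with probability $o(\theta)$. Without one, reaching $\eta/4$ requires two successive moves of at least $\eta/16$. By \eqref{deviation}, that has probability $O(\theta^2)$.

For a group $B$, define
$$\chi(B)=(k-w(B))^++\#\{j\in B:J_j\text{ is short}\}+\tfrac1k\#\{j\in B:w_j>1\},$$
and let $\bar\chi$ be its average. Call $B$ and its jobs \emph{regular} if $\chi(B)=0$. By \eqref{group} and \eqref{excess}, a regular group has weight $k$ and $\sum z_j^+<k\theta$. It therefore consists of exactly $k$ non-short jobs of weight $1$.

An irregular group has $\chi(B)\ge1/k=\Omega(\theta)$, and \eqref{group} gives $\sum z_j^+=O(k\chi(B))$. It thus contains $O(\chi(B)/\theta)$ jobs with $w=0$ or $z>\eta/4$. It contains at most $1/\theta=O(\chi(B)/\theta^2)$ jobs in all. Let $\mathcal R$ be the event that the first $k$ draws are regular. We estimate $W_\tau-k$ on $\mathcal R$ and on its complement.

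If regular groups exist, form a $k\times k$ array whose rows are independent uniform regular groups, each in random order. Every column is distributed as the first $k$ draws given $\mathcal R$. Let $t_i$ be the value of $\min\{\tau,k+1\}$ determined by column $i$. The total deviation of that column is at least
$$(k-t_i)(1-\gamma_0\theta)-a.$$
For $t_i\le k$, this follows from \eqref{cover}, since the remaining entries are not short. For $t_i=k+1$, it follows from $(k+1)\gamma_0\theta\le1$. The deviations in the array sum to zero, and $ka<1-\gamma_0\theta$ because $\kappa<1$. So the integer $\sum_i(k-t_i)$ is at most zero. Hence $\E[\min\{\tau,k+1\}-k;\mathcal R]\ge0$.

On $\mathcal R$ we have $W_\tau\ge\min\{\tau,k+1\}$, with a loss of at most one if $\tau>k$ and draw $k+1$ has weight zero. Here $\Pr(\mathcal R,\tau>k)=O(g)=o(\theta)$, and a draw has weight zero with probability $O(\bar\chi/\theta)$. Therefore
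\begin{equation}\label{regular}
\E[W_\tau-k;\mathcal R]\ge-o(\bar\chi).
\end{equation}

Next, condition on a given position $i\le k$ holding a given irregular job $J_j$. Deleting that draw leaves an independent sequence. Denote its value of $Z^*$ by $Z'$. If $\tau<i$, the new sequence crosses $s$ at time $\tau$; otherwise it crosses no earlier than $\tau-1$. So \eqref{cover} gives $k-W_\tau<z_j^++Z'+a$. By \eqref{tail}, the conditional mean of $(k-W_\tau)^+$ is $O(h)$, and it is $O(h^2)$ if $z_j\le\eta/4$. Summing over positions and irregular jobs gives
\begin{equation}\label{irregular}
\E[(k-W_\tau)^+;\mathcal R^c]=O(h\bar\chi/\theta+h^2\bar\chi/\theta^2)=o(\bar\chi).
\end{equation}

Finally, (a) and (c), applied to the set $\mathcal F$ of Step 5, give $\Pr(W_\tau>k,\mathcal R^c)\ge c(\bar\chi-\delta_-)$ with $c\le1$. By \eqref{excess}, $\delta_+\le C\eta\bar\chi$. With \eqref{regular} and \eqref{irregular}, we get
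$$\delta_+-\delta_--\E(W_\tau-k)\le(C\eta-c+o(1))\bar\chi\le0$$
for small enough $\eta$. This contradicts \eqref{balance}.
\end{proof}

\subsection{Proof of Lemma \ref{minsize}}

Put $s=1-\eps$. By Lemma \ref{blocks}, it suffices to show that whp $\mathcal L$ contains no job of size above $s$. We may assume $n>m$. Split the jobs into $m$ nonempty groups of size at most $1$, and enlarge jobs until every group has size $1$. This can only enlarge $\mathcal L$. Since $\eps<\theta$, every job of size above $s$ is alone in its group. Call the $D$ jobs that are alone \emph{long}, and the other $n_0$ jobs \emph{ordinary}. Put $m_0=m-D$.

If $\mathcal L$ contains a long job, there are more than $m$ blocks. More than $m_0$ of them contain only ordinary jobs, so $(m_0+1)s<m_0$. We may thus assume $m_0=\Omega(K/\theta)$. Put $N=n_0/m_0$, so that $\max\{2,n/m\}\le N\le1/\theta$.

If $D>m_0$, delete $D-m_0$ long jobs and decrease $m$ by the same amount, keeping $K$ and $\eps$. A list with more than $m$ blocks retains that property. The new instance falls under Case 1 below, which proves $\Pr(\mathcal B)=o(1)$ without using $n/m\le K$. So assume $D\le m_0$. Then $Nm/2\le n\le Nm$.

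\step{A variance bound.}
If jobs have mean size at least $1/(2N)$, then $t$ random draws have total size at most $1$ with probability at most $e^{1-t/(4N)}$. This holds with or without replacement \cite{Hoeffding63}. So if $t_i$ is the number of jobs in $\beta_i$, then $\E[t_2^2\mid\beta_1]=O(N^2)$.

For disjoint blocks $\beta,\beta'$ with $t,t'$ jobs,
$$\frac{\Pr(\beta_1=\beta)\Pr(\beta_1=\beta')}{\Pr(\beta_1=\beta,\ \beta_2=\beta')}=\binom{n-t}{t'}\Big/\binom n{t'}\ge1-\frac{tt'}n.$$
Let $f\ge0$ be a function on blocks, and write $f_i=f(\beta_i)$. By Cauchy--Schwarz and exchangeability,
$$\operatorname{Cov}(f_1,f_2)\le\frac{\E[f_1t_2\,f_2t_1]}n\le\frac{\E[f_1^2t_2^2]}n=O(N/m)\,\E f_1^2.$$
The first $\lfloor m/2\rfloor$ blocks always exist. On $\mathcal B$, their average of $f$, conditioned on the unordered set of the first $m$ blocks, has mean $\frac1m\sum_{i\le m}f_i$. Jensen's inequality now gives
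\begin{equation}\label{variance}
\E\Big[\Big(\sum_{i\le m}f_i-m\E f_1\Big)^2;\mathcal B\Big]=O(mN)\,\E f_1^2.
\end{equation}

\step{Overshoot caused by long jobs.}
Call a block \emph{wasteful} if it consists of $t\in[N/4,N/2]$ ordinary jobs followed by a long job. Its overshoot is at least $\theta N/4$. There are at least $N/8$ such integers $t$. Given a long job in position $t+1$, the first $t$ jobs are ordinary with probability at least $1-tD/n\ge1/2$. Given this too, their total size is at most $s$ with probability at least $1/3$, by Markov's inequality. So $\beta_1$ is wasteful with probability at least $D/(48m)$. By \eqref{variance}, if $D/N\to\infty$, then whp on $\mathcal B$ the wasteful blocks among the first $m$ have total overshoot at least $\theta ND/384$.

On $\mathcal B$, the total size of $\mathcal L$ is
\begin{equation}\label{left}
\Lambda=m\eps-\sum_{i\le m}R(\beta_i)\ge0.
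\end{equation}

\step{Case 1: $D\ge m/\sqrt K$.}
Then $D/N\to\infty$ and $m\eps=o(\theta D)$. The wasteful blocks contradict \eqref{left} whp, so $\Pr(\mathcal B)=o(1)$.

\step{Case 2: $D<m/\sqrt K$.}
Now $N\le(1+o(1))K$. Let $\rho$ be the expected overshoot for independent draws of ordinary jobs. Apply Lemma \ref{overshoot} with $\kappa$ and $K$ both multiplied by a constant slightly above $1$. Our hypotheses give
\begin{equation}\label{deficit}
m(\eps-\rho)^+=o\big(\sqrt{mN\theta}\big).
\end{equation}

For these independent draws, let $F=R_s\min\{1,\eps/\rho\}$, so that $\E F=\min\{\eps,\rho\}$. By the exponential tail above, a job is repeated by time $\tau$ with probability $O(N^2/n_0)=O(N/m)$. Also, since $1/\theta\le K^4$,
$$\E[\tau F]\le\sum_{t\ge0}\min\{\eps,e^{1-t/(4N)}\}=O(N\eps\ln K).$$
A block of $t$ distinct ordinary jobs equals $\beta_1$ with probability at least $n^{-t}\ge n_0^{-t}(1-tD/n)$. Let $f$ be the overshoot on blocks without a long job, and zero on the others. We obtain
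$$m\E f_1\ge m\min\{\eps,\rho\}-\min\{m\eps,O(N)\}-O(D\eps\ln K).$$
If $\E f_1>\eps$, scale $f$ down so that its mean is $\eps$. The inequality still holds, and $\E f_1^2\le\eps$.

The middle term is $O(\sqrt{mN\eps})=o(\sqrt{mN\theta})$, and so is the square root of the right side of \eqref{variance}. By \eqref{deficit} and Chebyshev's inequality, there is $\zeta\to0$ with $\zeta\ge K^{-1/8}$ such that, whp on $\mathcal B$,
$$m\eps-\sum_{i\le m}f_i\le\Lambda_0:=\zeta^2\sqrt{mN\theta}+O(D\eps\ln K).$$
Put $D_0=\zeta^{-1}\sqrt{m/(N\theta)}$. Since $m=\Omega(K/\theta)$, $N=O(K)$ and $N\le1/\theta$, we have $D_0/N\to\infty$.

If $D\ge D_0$, then $\Lambda_0=o(\theta ND)$. The function $f$ vanishes on wasteful blocks, so their overshoot again contradicts \eqref{left} whp. Thus $\Pr(\mathcal B)=o(1)$.

If $D<D_0$, then $D(\Lambda_0+1)\le\zeta m+O(\zeta^{-2}m\ln K/K)+D=o(m)$. By \eqref{keys}, a given long job is followed by total size at most $\Lambda_0$ with probability at most
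$$\int_0^1\min\{1,e^{\Lambda_0-y(m-1)/2}\}\,dy\le\frac{2(\Lambda_0+1)}{m-1}.$$
By a union bound, whp this happens to no long job. Since $\Lambda\le\Lambda_0$ whp on $\mathcal B$, the set $\mathcal L$ contains no long job whp. \qed

\section{Preemptive Scheduling}

With preemption, the deterministic algorithm PPRR of \cite{BKLP23} has ratio at most $2-\frac1m-\frac{m-1}{m\alpha^2}$ \cite[Theorem 3.2]{CT25}. Combining the hidden jobs of \cite{SWW95} with the counting of processed work in \cite{CT25} gives a bound for randomized algorithms.

\begin{theorem}
For all $m\ge2$ and $\alpha>1$, every randomized preemptive algorithm has competitive ratio at least $2-\alpha^{-2}-2/\sqrt m$.
\end{theorem}

\begin{proof}
Take $v=\lfloor\sqrt m\rfloor$ long jobs of size $1$ and $\lfloor(m-v)r\rfloor$ jobs of size $1/r$. Name them at random and predict $1/\alpha$ for each. The optimal makespan is $1$ \cite{McNaughton59}. Fix a deterministic algorithm, and order the jobs by the time at which they have received $1/r$ units of processing. Until that time a job reveals nothing about its size, so the long jobs occupy uniformly random positions. The last one has expected position $v(n+1)/(v+1)$.

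The job in position $i$ reaches $1/r$ units no earlier than time $i/(rm)$. A long job then needs $1-1/r$ more. As $n+1\ge(m-v)r$, the expected makespan is at least
$$\frac v{v+1}\Big(1-\frac vm\Big)+1-\frac1r\ge2-\frac1r-\frac2{\sqrt m}.$$
Yao's principle completes the proof.
\end{proof}

Thus, in the limit \eqref{limit} with $x>4$, the optimal preemptive ratio is $2-(1+o(1))\alpha^{-2}$, with or without randomization. By Theorem \ref{lower}, a non-preemptive algorithm can obtain only a vanishing fraction of this saving.

\end{document}
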